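# Tight Length Bounds for Satisfaction Paths in Lipschitz Games with Sub-game Equilibria

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Many multi-agent reinforcement learning (MARL) rules let an agent revise its strategy only while it fails to best respond. Trajectories that obey this restriction are called satisfaction paths. Fu, Huang, Wang and Wang proved that such a path leads from every profile to an equilibrium if the strategy sets are convex and compact, the payoffs are analytic, and every sub-game has an equilibrium. This paper drops analyticity and keeps the other two conditions. Exact equilibria can then be unreachable, already with three players and $C^\infty$ payoffs. Approximate equilibria remain reachable for all continuous payoffs. For a fixed number $n\ge3$ of players or groups, 1-Lipschitz payoffs and strategy sets of diameter at most 1, the worst-case number of steps to a $\delta$-equilibrium is $\Theta(\delta^{-\lfloor (n-1)/2\rfloor})$. If agents tolerate regret $\epsilon\in(0,\delta]$ and the target is an $(\epsilon+\delta)$-equilibrium, the same rate holds and is attained by polynomial payoffs.

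## KEYWORDS

Multi-agent reinforcement learning; Satisfaction path; Lower bound

## 1 INTRODUCTION

A MARL algorithm produces a sequence of joint strategy profiles, and one would like this sequence to arrive at an equilibrium. Regret testing and related algorithms keep an agent's strategy fixed while it is a best response, or nearly one, and let the agent search otherwise [4, 6, 11]. The sequences allowed by this rule are called satisficing or satisfaction paths. If no short path leads to equilibrium, then every algorithm obeying the rule is slow, whatever its memory, randomization or coordination.

Paths to equilibrium exist in two-player and symmetric Markov games [11] and in mixed extensions of finite games [10]. Fu et al. [5] extended existence to all finite discounted Markov games. They derived this from a theorem on groups of players with three hypotheses: convex compact strategy sets, analytic payoffs, and an equilibrium in every sub-game.

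The closest negative results concern finite strategy sets. There, pure satisfaction paths can fail to reach an existing equilibrium [12]. Equilibria in all sub-games, in a stronger sense, guarantee improvement paths to equilibrium for two players but not for three [3, 9]. On infinite strategy sets, improvement paths approach equilibrium in classes such as potential games and games with strategic complements [7], although particular learning rules can be exponentially slow even in potential games [1].

We ask how far the theorem of Fu et al. extends beyond analytic payoffs and exact best responses, keeping its other two hypotheses. Let $n$ be the number of groups and $k=\lfloor (n-1)/2\rfloor$.

- With continuous payoffs, a $\delta$-equilibrium is reachable from every profile. With 1-Lipschitz payoffs on sets of diameter at most 1, and $\delta\le1$, it takes at most $6(255n^3/\delta)^k$ steps, in any dimension (Theorem 1).
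- With three players and $C^\infty$ payoffs, exact equilibria can be unreachable from almost every profile (Theorem 2).
- For $n\ge3$ and $\delta\le c$, some such Lipschitz game requires $(c/\delta)^k$ steps, where $c>0$ is an absolute constant. If agents tolerate regret $\epsilon\in(0,\delta]$, the same bound for reaching an $(\epsilon+\delta)$-equilibrium holds with polynomial payoffs (Theorem 3).

Thus every two additional groups cost one factor of $1/\delta$. The polynomial games satisfy all the hypotheses of [5]. In them, $n$ steps reach an exact equilibrium when agents tolerate no regret, while a small tolerance forces exponentially many steps to reach an approximate one.

## 2 PRELIMINARY

We use the model of [5]. Let $G=(I,(S_i)_{i\in I},(g_i)_{i\in I})$ be a pure strategy game with finitely many players, and let $P$ be a partition of $I$ into $n$ groups. Write $S=\prod_{i\in I}S_i$ and $S_p=\prod_{i\in p}S_i$. When no partition is mentioned, each player forms its own group.

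**Definition 1.** *The regret of group $p$ at $s\in S$ is*
$$r_p(s)=\max_{i\in p}\Big(\sup_{x\in S_i}g_i(x,s_{-i})-g_i(s)\Big).$$
*The profile $s$ is an $\epsilon$-equilibrium if $r_p(s)\le\epsilon$ for all $p\in P$.*

**Definition 2.** *A sequence $(s^t)_{t=0}^T$ is a grouped $\epsilon$-satisfaction path of length $T$, or briefly an $\epsilon$-path, if $s_p^{t+1}\ne s_p^t$ implies $r_p(s^t)>\epsilon$. It is closed if $s^T=s^0$. A satisfaction path is a $0$-path.*

A sub-game is obtained by fixing the strategies of some groups, possibly none, and letting the remaining groups play.

**Definition 3.** *A game is sub-game stable if each $S_i$ is a nonempty convex compact subset of a topological vector space, each $g_i$ is continuous, and every sub-game has an equilibrium. It is normalized if each $S_i$ has diameter at most 1 in a normed space and each $g_i$ is 1-Lipschitz for the distance $\max_i\|s_i-s_i'\|$.*

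The first term is borrowed from [3], where sub-games arise by deleting arbitrary strategies. Regrets are continuous in a sub-game stable game and 2-Lipschitz in a normalized game.

The theorem of Fu et al. [5, Theorem 2] says that in a sub-game stable game with analytic payoffs, a finite satisfaction path leads from every profile to an equilibrium. For comparison, we recall why the method of [5, 10] needs at most $n$ steps in finite dimensions.

Let $F$ be the set of profiles reachable from $s$ in one step. A player with positive regret at $s$ has positive regret on a dense open subset of $F$. Otherwise its payoff would be independent of its own strategy on an open part of $F$, and by analyticity on all of $F$. Now take an equilibrium of the sub-game on $F$. Either it is an equilibrium of $G$, or some further group has positive regret near it. So each step can either finish or enlarge the set of groups with positive regret.

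**Definition 4.** *Two strategies $x,x'\in S_p$ are $\lambda$-close if $|r_q(x,s_{-p})-r_q(x',s_{-p})|\le\lambda$ for all $q\in P$ and $s\in S$. A game has resolution $(\lambda,R)$ if any two strategies of any group are the ends of a chain $x^0,\dots,x^R$ whose consecutive members are $\lambda$-close.*

Sub-games inherit both sub-game stability and resolution.

## 3 SATISFACTION PATH THEORY WITHOUT ANALYTICITY

### 3.1 Reaching approximate equilibria

The upper bound is proved by removing two groups at a time. The induction needs paths that can also return to their starting point.

**Lemma 1.** *Let $G$ be sub-game stable, with $n$ groups and resolution $(\lambda,R)$. Let $k=\lfloor(n-1)/2\rfloor$, $\alpha\ge0$ and $\beta>\alpha+2k\lambda$. Then every profile lies on a closed $\alpha$-path that contains a $\beta$-equilibrium and has length at most $T_n=6(85n^2R)^k$.*

*Proof.* Let $d(s,s')\in\{0,1,\dots,\infty\}$ be the least length of an $\alpha$-path from $s$ to $s'$. Let $E\neq\emptyset$ be the set of $\beta$-equilibria. Put
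$$\rho(s,s')=d(s,s')+d(s',s),\qquad f(s)=\min_{e\in E}\rho(s,e).$$
We must show that $f\le T_n$.

**Base cases.** Let $n\le2$. We define two sets of profiles.

- $U$ contains the profiles at which all regrets are below $\beta$. It also contains each $s$ at which some group $p$ has $r_p(s)>\alpha$ and can move alone to a profile $s'$ with $r_p(s')>\alpha$ and all regrets below $\beta$.
- $V$ is empty if $n=1$. If $n=2$, it consists of the profiles at which some group has regret above $\alpha$ and can move alone to a profile where both regrets exceed $\alpha$.

Both sets are open, $U$ is nonempty, and $f\le2$ on $U$.

They also cover $S$. Suppose that $r_p(s)\ge\beta$. The segment from $s$ to an equilibrium of the sub-game played by $p$ contains a point $s'$ with $r_p(s')=(\alpha+\beta)/2$. If another group has regret at least $\beta$ at $s'$, then $s\in V$. Otherwise $s\in U$.

If $V\ne\emptyset$, connectedness of $S$ gives a point $z\in U\cap V$. From any point of $V$, every profile is reachable in two steps. Hence $\rho(s,z)\le4$ and $f(s)\le6$ for all $s\in V$.

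**Induction.** Let $n\ge3$ and $T=T_{n-2}$. Contract $E$ to a point by setting
$$\bar\rho(s,s')=\min\{\rho(s,s'),\ f(s)+f(s')\}.$$
This function is symmetric and satisfies the triangle inequality. Moreover $f(s)\le f(s')+\bar\rho(s,s')$. Put
$$M=2T+2,\qquad B=3RM,\qquad D=2n^2B.$$
In Steps 1 and 2, $p$ and $q$ are distinct groups, $s'$ differs from $s$ only in $p$, and $s''$ differs from $s$ only in $q$.

*Step 1. If both changes are between $\lambda$-close strategies, then $\min\{\bar\rho(s,s'),\bar\rho(s,s'')\}\le M$.*

Fix $s_p$ and $s_q$, and apply the induction hypothesis to the other groups with thresholds $\alpha+\lambda$ and $\beta-\lambda$. This gives a closed $(\alpha+\lambda)$-path of length at most $T$ through $s$ and a profile $e$ at which those groups have regret at most $\beta-\lambda$.

Replace $s_p$ by $s'_p$ throughout this path. Regrets change by at most $\lambda$, so the result is a closed $\alpha$-path through $s'$ and $e'=(s'_p,e_{-p})$. Thus $\rho(s,e)\le T$ and $\rho(s',e')\le T$.

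If $r_p(e)>\beta-\lambda$, then $r_p>\alpha$ at both $e$ and $e'$. Hence $\rho(e,e')\le2$ and $\rho(s,s')\le M$. If $r_q(e)>\beta-\lambda$, then $\rho(s,s'')\le M$ in the same way. In the remaining case $e,e'\in E$, so $f(s)+f(s')\le2T$.

*Step 2. For arbitrary changes, $\min\{\bar\rho(s,s'),\bar\rho(s,s'')\}\le B$.*

Take chains $(x^u)$ from $s_p$ to $s'_p$ and $(y^v)$ from $s_q$ to $s''_q$. Identify $(u,v)\in\{0,\dots,R\}^2$ with the profile obtained from $s$ by assigning $x^u$ to $p$ and $y^v$ to $q$. Call a grid edge *short* if its $\bar\rho$-length is at most $M$. By Step 1, whenever a horizontal and a vertical edge share an endpoint, one of them is short.

Walk from $(0,0)$ along short edges, going right or up, until $u=R$ or $v=R$. By symmetry, assume that this walk ends with $u=R$. Let $b(u)$ be its lowest height in column $u$, so that $b(0)=0$ and $b(u)<R$.

Next walk from $(R,0)$ along short edges, going left or up, until $u=0$ or $v=R$. The second walk ends with $v\ge b(u)$. Consider its first point $(u,v)$ with this property. If that point is the start or is entered from below, then $v=b(u)$. If it is entered from the right, then $b(u)\le v<b(u+1)$. In each case it lies on the first walk. Joining the walks there connects $s$ to $s'$ by $R+2v\le3R$ short edges.

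*Step 3. There is a group $w$ such that every slice $H_c=\{s:s_w=c\}$ has $\bar\rho$-diameter at most $D$.*

If every change of a single group has $\bar\rho$-length at most $2nB$, any $w$ works. Otherwise there are a group $w$ and strategies $c,c'\in S_w$ such that
$$\eta(z)=\bar\rho((c,z),(c',z))$$
exceeds $2nB$ at some profile $z$ of the other groups.

Suppose that $\eta(z)>B$ and that $z'$ differs from $z$ in one group. Step 2, applied at $(c,z)$ and at $(c',z)$, shows that changing $z$ to $z'$ moves each of these profiles by at most $B$. So $\eta(z')\ge\eta(z)-2B$. Every profile of the other groups is reached by at most $n-1$ such changes, and therefore $\eta>2B$ everywhere.

Any profile $(c'',z)$ is thus at distance greater than $B$ from $(c,z)$ or from $(c',z)$. By Step 2, every change at $(c'',z)$ of a single group other than $w$ has length at most $B$. The claim follows.

*Step 4. We have $f\le6D+4$.*

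Call $c\in S_w$ *remote* if $f>D$ throughout $H_c$. If $c$ is not remote, Step 3 gives $f\le2D$ on $H_c$.

If $c$ is remote, Step 3 and the definition of $\bar\rho$ show that $H_c$ has $\rho$-diameter at most $D$. Let $e_c\in H_c$ be an equilibrium of the sub-game in which $w$ is fixed at $c$. Since $e_c\notin E$, we have $r_w(e_c)>\beta$. A path can therefore go from any point of $H_c$ to $e_c$ and then enter any slice in one step. Consequently
$$\rho(s,s')\le4D+2\quad\text{whenever $s_w$ and $s'_w$ are both remote.}\tag{1}$$

Now let $s_w$ be remote. Some strategy of $w$ is not remote, because $E\ne\emptyset$. A chain from $s_w$ to that strategy contains $\lambda$-close strategies $c,c'$ with $c$ remote and $c'$ not remote. Let $e'$ be $e_c$ with $c$ replaced by $c'$. Then $r_w(e')>\beta-\lambda>\alpha$, so $\rho(e_c,e')\le2$. By (1),
$$f(s)\le\rho(s,e_c)+2+f(e')\le6D+4.$$

Finally, $T\ge6$ gives $6D+4=36n^2R(2T+2)+4\le85n^2RT\le T_n$. ∎

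**Theorem 1.** *Let $G$ be a sub-game stable game with $n$ groups, and let $\epsilon\ge0$ and $0<\delta\le1$. From every profile, a finite grouped $\epsilon$-satisfaction path leads to an $(\epsilon+\delta)$-equilibrium. If $G$ is normalized, the path can be chosen with length at most*
$$6\,(255n^3/\delta)^{\lfloor(n-1)/2\rfloor}.$$

*Proof.* Put $\lambda=\delta/n$. Each map $(t,x,x',s)\mapsto r_q((1-t)x+tx',s_{-p})$ is continuous on a compact space. It is therefore uniformly continuous in $t\in[0,1]$, uniformly over the other variables. Subdividing segments gives resolution $(\lambda,R)$ for some $R$. In a normalized game, $R=\lceil2n/\delta\rceil\le3n/\delta$ suffices. Apply Lemma 1 with $\alpha=\epsilon$ and $\beta=\epsilon+\delta$. ∎

Taking $\epsilon=0$ and $\delta\to0$, compactness shows that the closure of the set reachable from any profile contains an equilibrium. We next show that the reachable set itself need not contain one.

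### 3.2 Unreachable exact equilibria

Both of our examples have a player that decides which other player may move. Fix a nondecreasing $C^\infty$ function $\theta:\mathbb R\to[0,1]$ that vanishes exactly on $(-\infty,0]$ and equals 1 on $[1,\infty)$. Put
$$\sigma(t)=\int_{-\infty}^t\theta(u)\,du,\qquad\psi(t)=\theta(4t-2).$$
The function $\sigma$ is convex and is positive exactly when $t>0$. It satisfies $t-1\le\sigma(t)\le t$ for $t\ge0$.

**Definition 5.** *A switch game has a finite set $C$ of players called counters, with joint strategy $z\in[0,N]^C$, and a finite set $A$ of labels. Each label is owned by one counter or is unowned. Each label $a$ has a $C^\infty$ cost $\varphi_a(z)\ge0$. If $i$ owns $a$, then for every $z_{-i}$ the function $\varphi_a(\cdot,z_{-i})$ is convex and has minimum 0. One further player, the switch, chooses $h$ in the simplex $\Delta A$. The payoffs are*
$$g_{\rm sw}(h,z)=\sum_{a\in A}\big(h_a\varphi_a(z)+h_a^2\big),\qquad g_i(h,z)=-\sum_{a\text{ owned by }i}\psi(h_a)\varphi_a(z).\tag{2}$$

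The payoff of the switch is strictly convex in $h$. Its best responses are therefore exactly the vertices corresponding to labels of maximum cost.

**Lemma 2.** *Every switch game has the following properties.*

1. *At any profile, at most one counter has positive regret. Such a counter owns a label of positive cost.*
2. *Suppose that for every $J\subseteq C$ and every $z$, the coordinates in $J$ can be changed so that some label of maximum cost has no owner in $J$. Then the game is sub-game stable.*
3. *If $(h,z)$ is a $1/4$-equilibrium and $\max_a\varphi_a(z)\ge1$, then some unowned label has positive cost at $z$.*

*Proof.* For part 1, at most one label $a$ has $h_a>1/2$. Its owner, if any, has regret $\psi(h_a)\varphi_a(z)$. Every other counter has payoff zero whatever it plays.

For part 2, consider first a sub-game without the switch. Its strategy sets are compact intervals, and its payoffs are continuous and concave in each player's own strategy. Such a game has a pure equilibrium [2]. In a sub-game played by the switch and the counters in $J$, change those counters as in the hypothesis and let the switch choose the indicated label. The switch best responds, and all members of $J$ are indifferent.

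For part 3, let $\Phi=\max_a\varphi_a(z)$. The regret of the switch is
$$\sum_ah_a(\Phi-\varphi_a(z))+\Big(1-\sum_ah_a^2\Big).$$
Both terms are nonnegative, so each is at most $1/4$. Hence some label $a$ has $h_a\ge3/4$, and it satisfies $\varphi_a(z)\ge\Phi-1/3\ge2/3$. An owner of $a$ would have regret at least $2/3$. Thus $a$ is unowned. ∎

The proof of part 2 uses only continuity, convexity of each cost in its owner's strategy, $\psi\ge0$ and $\psi(0)=0$. We will need this observation for polynomial payoffs.

**Theorem 2.** *There is a sub-game stable three-player game, with polytopes as strategy sets and $C^\infty$ payoffs, in which no finite satisfaction path reaches an equilibrium unless it starts in one fixed face of $S$ of codimension two.*

*Proof.* Take a switch game with two counters, $N=1$, and one unowned label of cost zero. Each counter owns two labels. Writing $x$ for its strategy and $y$ for the other counter's strategy, their costs are
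$$\varphi^-(x,y)=\sigma(x-2y+1)-\sigma(1-2y),\qquad\varphi^+(x,y)=\sigma(1-x-y).$$
Both are nonnegative and convex in $x$. They vanish at $x=0$ and $x=1$, respectively. Both also vanish whenever $y=1$.

We check the condition of Lemma 2(2), which is trivial for $J=\emptyset$. If $J$ has one member, let it copy the other counter. Each of its labels then costs the same as a label of the other counter. If $J=C$, choose $z=(1,1)$, where all costs vanish. So the game is sub-game stable.

Suppose that $z\ne(1,1)$, and order its coordinates as $x\ge y$. Then $y<1$. If $x=0$, then $\varphi^+(x,y)>0$. If $x>0$, then $\varphi^-(x,y)>0$, because it integrates $\theta$ over a nondegenerate interval with positive right endpoint. Any best response of the switch therefore gives some counter positive regret. Hence all equilibria lie in the face $z=(1,1)$.

By Lemma 2(1), a step entering this face changes only one counter. The other counter is then already at 1, so both costs of the moving counter are zero. This contradicts Lemma 2(1). ∎

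Three groups are necessary for such an example. With two groups, suppose that only $p$ has positive regret and that no move of $p$ gives an equilibrium. The open sets $\{r_p>0\}$ and $\{r_q>0\}$ then cover the connected set of moves of $p$, and both meet it. So some move gives both groups positive regret, after which any equilibrium is one step away. Two-player results of this kind go back to [4, 11].

### 3.3 A matching lower bound

We now arrange the counters in $k$ pairs. The smaller member of a pair can generally move only when it is close to its partner, so the minimum of the pair rises slowly. It can keep rising only if the preceding pair travels repeatedly from the bottom of its range to the top.

Fix integers $k,m\ge1$ and put $N=12m+7$. Pair $\ell\in\{1,\dots,k\}$ has strategies $x_\ell,y_\ell\in[0,N]$. Define
$$\mu^0_\ell=\theta(3-x_\ell)\,\theta(3-y_\ell),\qquad\mu^1_\ell=\theta(x_\ell-N+1)\,\theta(y_\ell-N+1).$$
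The pair is *low* if $\mu^0_\ell>0$ and *high* if $\mu^1_\ell>0$. It cannot be both. For $b\in\{0,1\}$, let
$$\chi_b(y)=\theta\big(1+2(-1)^b\cos(\pi y/6)\big).$$
Then $\max\{\chi_0,\chi_1\}=1$ everywhere. For every integer $j$,
$$\chi_b(y)=0\quad\text{if }|y-6j|\le2\text{ and }b\not\equiv j\pmod2.\tag{3}$$
Set
$$\gamma_1(y)=2,\qquad\gamma_\ell(y)=2\chi_0(y)\mu^0_{\ell-1}+2\chi_1(y)\mu^1_{\ell-1}\quad(\ell\ge2).$$
These functions take values in $[0,2]$. Let $\kappa_1=1$, and let $\kappa_\ell=3$ for $\ell\ge2$.

Each counter in pair $\ell$ owns two labels. If it plays $x$ and its partner plays $y$, their costs are
$$\varphi^-=\kappa_\ell\big[\sigma(x-y+\gamma_\ell(y))-\sigma(\gamma_\ell(y)-y)\big],\qquad\varphi^+=\kappa_\ell\,\sigma(4-x-y).$$
They are nonnegative and convex in $x$, and they vanish at $x=0$ and $x=N$, respectively. There is one unowned label, of cost $3\mu^1_k$. This defines a switch game $G_{k,m}$ with $2k+1$ players.

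The costs satisfy
$$x\ge y,\ \gamma_\ell(y)=2\quad\Longrightarrow\quad\max\{\varphi^-,\varphi^+\}\ge\kappa_\ell,\tag{4}$$
$$x=y\ge2\quad\Longrightarrow\quad\varphi^+=0,\quad\varphi^-\le\kappa_\ell\gamma_\ell(y).\tag{5}$$
To see (4), suppose first that $x\ge1$. The integral defining $\varphi^-$ then includes the interval $[x-y+1,x-y+2]$, on which $\theta=1$. If $x<1$, then $\varphi^+\ge\kappa_\ell\sigma(2)\ge\kappa_\ell$. Statement (5) follows by substitution.

**Lemma 3.** *The game $G_{k,m}$ is sub-game stable.*

*Proof.* We verify the condition of Lemma 2(2) for given $J$ and $z$. In each pair with exactly one member in $J$, let that member copy its partner.

Call a pair *free* if both members belong to $J$. Let $\ell_0$ be the index of the first pair that is not free, with $\ell_0=k+1$ if all pairs are free. In increasing order of $\ell$, assign a common value $v_\ell$ to both members of each free pair, as follows.

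- If $\ell=\ell_0-1=k$, take $v_\ell=N$.
- If $\ell=\ell_0-1<k$, let $y$ be the smaller strategy in pair $\ell_0$. Take $v_\ell=2$ if $\chi_0(y)=1$, and $v_\ell=N$ otherwise. Either choice gives $\gamma_{\ell_0}(y)=2$.
- For any other free pair, take $v_\ell=12$ if $\ell\ge2$ and pair $\ell-1$ is high. Take $v_\ell=6$ otherwise.

Every free pair $\ell\ge2$ now has $\gamma_\ell(v_\ell)=0$. Under the third rule this follows from (3). Under the first two rules, pair $\ell-1$ is free and sits at 6 or 12, so it is neither low nor high. By (5), the labels of free pairs $\ell\ge2$ cost zero. If pair 1 is free, its labels cost at most 2.

If $\ell_0=1$, then pair 1 has a label of cost at least 1, by (4). If $2\le\ell_0\le k$, then pair $\ell_0$ has a label of cost at least 3. If $\ell_0=k+1$, the unowned label costs 3. In every case,
$$\max_a\varphi_a\ge\varphi_{a'}+1\quad\text{for every label $a'$ of a free pair.}\tag{6}$$

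So a label of maximum cost is unowned or belongs to a pair that is not free. If its owner is in $J$, that owner has copied a partner outside $J$, and the partner's corresponding label has the same cost. ∎

**Lemma 4.** *In $G_{k,m}$, every satisfaction path from a profile with $z=0$ to a $1/4$-equilibrium has length at least $m^k$.*

*Proof.* By (4), pair 1 always has a label of cost at least 1. Lemma 2(3) then shows that pair $k$ is high at every $1/4$-equilibrium. It is low at $z=0$. It therefore suffices to prove that taking pair $\ell$ from low to high requires at least $m^\ell$ steps.

Let $u_\ell=\min\{x_\ell,y_\ell\}$. For an integer $j\ge1$, say that a step *crosses* $6j$ if $u_\ell<6j$ before it and $u_\ell\ge6j$ after it.

By Lemma 2(1), exactly one counter moves in such a step. Let $x$ be its old strategy and $y$ its partner's strategy. Then $x<6j\le y$, so its cost $\varphi^+$ is zero. Its cost $\varphi^-$ must be positive, which gives
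$$0<y-x<\gamma_\ell(y)\le2.$$
Thus $6j\le y<6j+2$, and the step crosses no other multiple of 6. If $\ell\ge2$, then $\gamma_\ell(y)>0$ and (3) show that, just before the step, pair $\ell-1$ is low when $j$ is even and high when $j$ is odd.

When pair $\ell$ goes from low to high, $u_\ell$ goes from below 3 to above $12m+6$. Let $t_j$ be the time just before it first crosses $6j$. Then
$$t_2<t_3<\dots<t_{2m+1}.$$
This proves the claim for $\ell=1$. For $\ell\ge2$, pair $\ell-1$ goes from low to high during each of the $m$ disjoint intervals $[t_{2j},t_{2j+1}]$, $1\le j\le m$. Induction gives at least $m\cdot m^{\ell-1}$ steps. ∎

**Theorem 3.** *There is an absolute constant $c>0$ with the following property. Let $n\ge3$, $0<\delta\le c$ and $0\le\epsilon\le\delta$. There are a normalized sub-game stable $n$-player game and a profile from which every $\epsilon$-satisfaction path to an $(\epsilon+\delta)$-equilibrium has length at least*
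$$(c/\delta)^{\lfloor(n-1)/2\rfloor}.$$
*The strategy sets are polytopes, the payoffs are $C^\infty$, and all players but one have payoffs concave in their own strategies. If $\epsilon>0$, the payoffs can be chosen to be polynomials.*

*Proof.* Take $G_{k,m}$ with $k=\lfloor(n-1)/2\rfloor$. If $n$ is even, add a player that has constant payoff and no effect on the others.

Use the norm $|x|/N$ for counters and $\frac12\|h\|_1$ for the switch, so that their strategy sets have diameter 1. Each cost depends on at most four coordinates and is at most $3(N+2)$. The first partial derivatives of the costs and of $\psi$ are bounded by an absolute constant. Each counter owns two labels, $0\le\psi\le1$, and $\sum_ah_a=1$. These bounds make all payoffs in (2) $C_0N$-Lipschitz, for an absolute constant $C_0\ge1$. Divide the payoffs by $C_0N$ to obtain a normalized game $G$, which is sub-game stable by Lemma 3.

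Choose
$$c=\frac1{456C_0},\qquad m=\Big\lfloor\frac1{228C_0\delta}\Big\rfloor\ge\frac c\delta\ge1.$$
Since $N\le19m$, we have $3\delta C_0N\le1/4$. By Lemma 4, every satisfaction path of $G$ from $z=0$ to a $3\delta$-equilibrium has length at least $m^k$. Every $\epsilon$-path is a satisfaction path, so this proves the theorem for $C^\infty$ payoffs.

Now let $\epsilon>0$. Form $G'$ by replacing $\psi$ on $[0,1]$, and every cost on $[0,N]^{2k}$, with its Bernstein polynomial of the same large degree in each variable. We use the standard facts [8] that these polynomials converge uniformly to a continuous function and preserve its upper and lower bounds, corner values, bounds on first partial derivatives, and convexity in any single variable. The construction also commutes with permutations of the variables.

It follows that $G'$ is normalized and that each counter's payoff remains concave in its own strategy. For large degree, every cost changes by less than $1/2$. At the profiles constructed in Lemma 3, inequality (6) then still prevents labels of free pairs from having maximum cost. Corresponding labels of two partners still have equal costs when their strategies agree. By the observation after Lemma 2, $G'$ is sub-game stable.

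Increase the degree until the payoffs of $G'$ and $G$ differ by at most $\epsilon/2$. Their regrets then differ by at most $\epsilon$. Every $\epsilon$-path of $G'$ is therefore a satisfaction path of $G$. Every $(\epsilon+\delta)$-equilibrium of $G'$ is a $3\delta$-equilibrium of $G$. The bound $m^k$ carries over. ∎

Theorems 1 and 3 match for each fixed $n\ge3$. Theorem 3 also gives a bound exponential in $n$ at the constant accuracy $\delta=c/2$. The game depends on $\delta$, and the degree of its polynomial version depends on $\epsilon$ as well.

The polynomial games can be read as finite-horizon Markov games in which agents are restricted to stationary, state-independent policies. The horizon is the Bernstein degree, and the state records past actions. At each stage, counter $i$ plays 1 with probability $z_i/N$ and 0 otherwise, and the switch draws a label from $h$.

Let $(\hat h,\hat z)$ be the empirical profile, and let $a_1,a_2$ be the first two labels drawn. Before scaling, the terminal reward is $g_i(\hat h,\hat z)$ for counter $i$ and $\varphi_{a_1}(\hat z)+\mathbf 1[a_1=a_2]$ for the switch. The expected rewards are exactly the polynomial payoffs. So for $\epsilon>0$, the lower bound applies to MARL with such policies, with best responses taken in the same class. It makes no claim about the unrestricted stationary policies of [5, Theorem 3].

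## 4 CONCLUSION

For games with convex compact strategy sets and an equilibrium in every sub-game, we have shown that *a*) continuous payoffs suffice to reach approximate equilibria by grouped satisfaction paths, *b*) $C^\infty$ payoffs do not suffice to reach exact equilibria, and *c*) in normalized games with a fixed number $n\ge3$ of groups, the worst-case length of a shortest $\epsilon$-path to an $(\epsilon+\delta)$-equilibrium is $\Theta(\delta^{-\lfloor(n-1)/2\rfloor})$, uniformly over $0\le\epsilon\le\delta$. For $\epsilon>0$, analyticity does not improve this rate.

Two questions remain open. The bounds differ by a factor $n^{O(n)}$ when $n$ grows. We also do not know whether, for $\epsilon>0$, the existence statement of Theorem 1 holds with $\delta=0$.
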